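# A Fischer–Burmeister-Type Function for Every Maximal Monotone Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every maximal monotone operator $T$ on $\mathbb R^n$, we construct a locally Lipschitzian function which turns the problem $0\in F(x)+T(x)$, with $F$ continuously differentiable, into a square system whose natural merit function is continuously differentiable. If $F$ is monotone, the Jacobian of the system is nonsingular outside the solution set. Its inverse stays bounded near an isolated solution at which the natural residual gives an error bound. For monotone $F$ with locally Lipschitzian Jacobian, a damped finite difference Newton method drives the residual to zero from every starting point whenever a solution exists. The rate is superlinear if the error bound holds at an isolated solution and the resolvent of $T$ is directionally differentiable. Evaluating the function requires solving one scalar equation and smoothing the resolvent. The smoothing is a Gaussian integral in general and has a closed form for nonlinear complementarity problems.

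**Keywords:** Semismooth equations, monotone variational inequalities, merit functions, damped Newton methods, global convergence.

## 1 Introduction

We are concerned with the generalized equation

$$0\in F(x)+T(x),\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable and $T$ is maximal monotone. If $T$ is the normal cone map of a closed convex set, (1) is a variational inequality. For the nonnegative orthant, it is the nonlinear complementarity problem (NCP). We look for an equivalent square system

$$H(x)=(\Phi\circ G)(x)=0,\tag{2}$$

where $G$ is smooth and $\Phi$ depends only on $T$.

For the NCP, the usual choice is the Fischer–Burmeister (FB) function (Refs. 1-3). Although $H$ is then nonsmooth, the natural merit function $\theta(x)=\frac12\|H(x)\|^2$ is continuously differentiable, so a linesearch can be performed along the Newton direction. The Newton matrix may still be singular, even for monotone $F$, and global algorithms usually keep a second method in reserve. Pieraccini (Ref. 4) uses a direct search for this purpose, together with the finite difference scheme of Ref. 5. That paper closes by observing that other reformulations have attractive properties, but generally lose the smoothness of $\theta$.

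This raises two questions. Which problems admit a reformulation with smooth $\theta$? Must this smoothness be traded against the regularity of the Newton matrices?

To our knowledge, functions with the properties of FB have been available only for boxes, symmetric cones and sets derived from them (see, e.g., Refs. 3, 6-7). For a general convex set one uses the natural residual or the normal map, whose squared norms are nonsmooth. Global convergence is then obtained from a separate merit function (Refs. 8-9) or from splitting steps (Ref. 10). Moreover, the FB system can be singular at an isolated solution which satisfies an error bound (Example 4.2).

Here we construct, for every maximal monotone $T$, one function $\Phi$ with the following properties.

1. The function $\theta$ is continuously differentiable. The function $\Phi$ is (strongly) semismooth if the resolvent of $T$ is.
2. If $F$ is monotone, $H'(x)$ exists and is nonsingular at every $x$ which is not a solution. If, in addition, (1) is solvable, $H$ is a diffeomorphism from the complement of the solution set onto the complement of a convex cone.
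3. If $F$ is monotone, the level sets of $\theta$ are compact exactly when the solution set is nonempty and bounded.
4. If $F$ is monotone, $H'(x)^{-1}$ is bounded near every semistable solution, that is, every isolated solution at which the natural residual gives an error bound.

Semistability is necessary for the nonsingularity of any semismooth reformulation of this form (Remark 2.2). Hence, on monotone problems, our system is nonsingular at a solution whenever any such reformulation is.

As a consequence, a damped finite difference Newton method needs no auxiliary method. For monotone $F$ with locally Lipschitzian Jacobian, its residuals tend to zero on every solvable problem. It converges superlinearly to a semistable solution if the resolvent is directionally differentiable, even when the resolvent is not semismooth.

The ingredients of the construction come from smoothing Newton methods. These are smoothing by convolution (Ref. 11) or by a barrier (Ref. 12), a smoothing parameter controlled by the residual (Ref. 13), and a Tikhonov term (Ref. 14). In those methods the parameter is an additional unknown, or is updated by the algorithm. We eliminate it through a scalar fixed point equation, which leaves a single system in $x$.

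Some of the convergence properties have been obtained separately by other means. For the monotone NCP, Ref. 15 proves convergence under mere solvability, using complementarity subproblems and projection steps. Ref. 16 analyzes smoothing methods for complementarity problems through error bounds. Fast local convergence under semistability or related error bounds is known for methods which solve linearized variational inequalities (Ref. 17), identify active sets (Ref. 18), or solve linear programs (Ref. 19).

The function $\Phi$ is studied in Section 2 and the Newton method in Section 3. Section 4 gives explicit versions for sets with a self-concordant barrier, together with some examples. Section 5 discusses the limits of the results.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. An $LC^1$-function is one with locally Lipschitzian derivative. The B-subdifferential and the Clarke generalized Jacobian are denoted by $\partial_B$ and $\partial$, and the solution set of (1) by $S$. The reflected resolvent

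$$R=2(I+T)^{-1}-I$$

is defined on all of $\mathbb R^n$ and is nonexpansive. We set

$$u(x)=x-F(x),\qquad v(x)=x+F(x),\qquad G=(u,v),\qquad r(x)=v(x)-R(u(x)).$$

Thus $r$ is twice the natural residual, and its zero set is $S$. If $F$ is monotone, then

$$\|u(x)-u(x')\|\le\|v(x)-v(x')\|,\qquad \|x-x'\|\le\|v(x)-v(x')\|,\tag{3}$$

and $v$, being strongly monotone, is a homeomorphism of $\mathbb R^n$.

**Definition 1.1** *A locally Lipschitzian map $\Phi$ is semismooth at $z^*$ if it is directionally differentiable there and $\Phi(z)-\Phi(z^*)-U(z-z^*)=o(\|z-z^*\|)$ for $z\to z^*$ and $U\in\partial\Phi(z)$. It is strongly semismooth if the remainder is $O(\|z-z^*\|^2)$.*

**Definition 1.2** *A solution $x^*$ is semistable if there is $\gamma>0$ such that $\|x-x^*\|\le\gamma\|r(x)\|$ for all $x$ near $x^*$.*

## 2 Reformulation

The starting point is an identity. Let $\phi(\xi,\zeta)=\sqrt{\xi^2+\zeta^2}-\xi-\zeta$ be the FB function, and put $u=\xi-\zeta$ and $v=\xi+\zeta$. Then $c=-2\phi(\xi,\zeta)$ is the solution of

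$$c=v-\sqrt{u^2+c^2/2}.$$

For the half-line, $R(u)=|u|$. Thus the FB function is a smoothed natural residual whose smoothing parameter is proportional to its own absolute value. This description makes sense for any $T$.

**Definition 2.1** *A smoothing of $R$ is a map $(u,\sigma)\mapsto R_\sigma(u)$ of class $C^2$ on $\mathbb R^n\times(0,\infty)$ which satisfies the following conditions, where $A(u,\sigma)=\partial_uR_\sigma(u)$ and $a(u,\sigma)=\partial_\sigma R_\sigma(u)$.*

*(S1) $\|R_\sigma(u)-R(u')\|^2\le\|u-u'\|^2+\sigma^2$ for all $u,u'$ and $\sigma$.*

*(S2) $\|A\|\le1$, $\|a\|\le1$, and the second derivatives in $(u,\sigma)$ are bounded by a constant times $1/\sigma$.*

*(S3) For every $L>0$ there is $c_L$ such that, for all $f\in\mathbb R^n$ and $\|u'-u\|\le L\sigma$,*

$$\|A(u',\sigma)f-A(u,\sigma)f\|^2\le c_L\big(\|f\|^2-\|A(u,\sigma)f\|^2\big).$$

*The smoothing is superlinear (quadratic) at $u^*$ if, for every $L$, the quantity*

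$$D(u,\sigma)=R_\sigma(u)-R(u^*)-A(u,\sigma)(u-u^*)-\sigma a(u,\sigma)$$

*is $o(\sigma)$ (respectively $O(\sigma^2)$) as $\sigma\downarrow0$, uniformly for $\|u-u^*\|\le L\sigma$.*

We put $R_0=R$. By (S1) and (S2), $R_\sigma(u)$ is then nonexpansive in each variable on $\mathbb R^n\times[0,\infty)$. Condition (S3) says that if $R_\sigma$ is almost isometric in some direction at one point, then it is almost affine in that direction over a distance of many times $\sigma$.

**Lemma 2.1** *Let $Z$ be a Gaussian vector with mean $0$ and covariance $I/n$. For every maximal monotone $T$,*

$$R_\sigma(u)=\mathbb E\,R(u+\sigma Z)\tag{4}$$

*is a smoothing of $R$. It is superlinear at $u^*$ if $R$ is directionally differentiable at $u^*$. It is quadratic at $u^*$ if, moreover,*

$$R(u^*+h)=R(u^*)+R'(u^*;h)+O(\|h\|^2).\tag{5}$$

**Proof.** Jensen's inequality and $\mathbb E\|Z\|^2=1$ give (S1). By Rademacher's theorem,

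$$A=\mathbb E\,R'(u+\sigma Z),\qquad a=\mathbb E\,[R'(u+\sigma Z)Z],\tag{6}$$

so both have norm at most one. These are convolutions of the bounded function $R'$ with smooth, rapidly decreasing kernels of width $\sigma$. Differentiating the kernels gives the rest of (S2).

Let $\Lambda$ be the ratio of the density of $u'+\sigma Z$ to that of $u+\sigma Z$, evaluated at $u+\sigma Z$. Then $\mathbb E\Lambda=1$ and $\mathbb E\Lambda^2=\exp(n\|u'-u\|^2/\sigma^2)$. With $Y=R'(u+\sigma Z)f-A(u,\sigma)f$, we have

$$A(u',\sigma)f-A(u,\sigma)f=\mathbb E[\Lambda Y],\qquad \mathbb E\|Y\|^2\le\|f\|^2-\|A(u,\sigma)f\|^2.$$

The Cauchy–Schwarz inequality yields (S3).

Finally, write $R(u^*+h)=R(u^*)+R'(u^*;h)+\mathcal E(h)$. Since $R$ is nonexpansive and directionally differentiable, $\|\mathcal E(h)\|\le\epsilon(\|h\|)\|h\|$ for a bounded nondecreasing function $\epsilon$ with $\epsilon(0+)=0$. Under (5) we can take $\epsilon(t)=O(t)$.

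The smoothing of the term $R'(u^*;\cdot)$ is positively homogeneous in $(u-u^*,\sigma)$. By Euler's identity, it does not contribute to $D$. Differentiating the Gaussian density in the remaining term, we obtain

$$D=\mathbb E\Big[\mathcal E(u-u^*+\sigma Z)\Big(1-\frac{nZ^T(u-u^*)}{\sigma}-n(\|Z\|^2-1)\Big)\Big].$$

For $\|u-u^*\|\le L\sigma$, this gives

$$\|D\|\le c\,\sigma\,\mathbb E\big[(1+\|Z\|)^3\epsilon(\sigma(L+\|Z\|))\big],$$

where $c$ depends only on $n$ and $L$. Both rates follow by dominated convergence. $\square$

Fix any smoothing. For $v\in\mathbb R^n$ let

$$\rho=\rho(v)=(1+\|v\|^2)^{-1/2},\qquad b=b(v)=\rho v,$$

and for $\mu\ge0$ let

$$\Psi(u,v,\mu)=v+\mu b(v)-R_\sigma(u),\qquad \sigma=\mu\rho^2/4 .$$

We define

$$\Phi(u,v)=\Psi(u,v,\mu),\quad\text{where }\mu\text{ solves }\ \mu=\|\Psi(u,v,\mu)\|,\tag{7}$$

and $H=\Phi\circ G$. From now on, $\mu=\|\Phi\|$ and $\sigma$ denote the values determined by (7).

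The term $\mu b(v)$ is a bounded Tikhonov regularization. Its size matters in two ways: $\|b\|<1$ is used to solve (7), while $\|b\|\to1$ at infinity is used to control the level sets. The factor $\rho^2$ keeps the smoothing within the margin left by $\|b\|$.

**Theorem 2.1** *Let $T$ be maximal monotone and let $\Gamma=\{(u,v):v=R(u)\}$.*

*(a) The function $\Phi$ is well defined and locally Lipschitzian. With $r=v-R(u)$,*

$$\|\Phi-r\|\le(1-\rho^2/4)\|\Phi\|,\qquad\text{hence}\qquad \tfrac12\|r\|\le\|\Phi\|\le4\rho^{-2}\|r\|.\tag{8}$$

*In particular, (1) and (2) have the same solutions.*

*(b) Outside $\Gamma$, the function $\Phi$ is of class $C^2$, and $\|\Phi\|\,\|\Phi''\|$ is bounded on bounded sets. The function $\|\Phi\|^2$ is $LC^1$ on $\mathbb R^{2n}$. Thus $\theta$ is $C^1$, and it is $LC^1$ if $F$ is.*

*(c) Let the smoothing be (4). If $R$ is (strongly) semismooth at $u^*$, then $\Phi$ is (strongly) semismooth at $z^*=(u^*,R(u^*))$.*

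**Proof.** (a) We have $\|b\|=\sqrt{1-\rho^2}\le1-\rho^2/2$. Therefore

$$w:=\partial_\mu\Psi=b-\tfrac14\rho^2a\qquad\text{satisfies}\qquad\|w\|\le1-\rho^2/4 .$$

Hence $\mu\mapsto\|\Psi(u,v,\mu)\|$ is a contraction of $[0,\infty)$ and has a unique fixed point. Since $\Psi(u,v,0)=r$, (8) follows.

For $(u,v)$ in a bounded set, $\mu$ is bounded and the contraction factor is bounded away from one. As $\Psi$ is locally Lipschitzian, so are $\mu$ and $\Phi$.

(b) Outside $\Gamma$ we have $\mu>0$, and the implicit function theorem shows that $\Phi$ is $C^2$. Direct computation gives

$$b'(v)=\rho I-\rho^3vv^T\succeq\rho^3I,\qquad \nabla(\rho^2)=-2\rho^4v,\qquad\|\nabla(\rho^2)\|\le2\rho^3.\tag{9}$$

Thus $\partial_v\Psi=I+\mu B$, where $B=b'(v)+\frac12\rho^4av^T$ satisfies

$$e^TBe\ge\tfrac12\rho^3\|e\|^2\quad\text{for all }e,\qquad\|B\|\le\tfrac32.\tag{10}$$

Put $q=\Phi/\mu$. Differentiating (7) and using $d\mu=q^Td\Phi$, we find

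$$\Phi'(u,v)=P\,[\,-A\quad I+\mu B\,],\qquad P=(I-wq^T)^{-1},\tag{11}$$

with $\|P\|\le4\rho^{-2}$ and $\|P^{-1}\|\le2$.

On a bounded set, $\sigma$ is comparable to $\mu$. There the derivatives of $A$, $a$ and $q$ with respect to $(u,v)$ are $O(1/\mu)$, so $\Phi''=O(1/\mu)$.

The function $\frac12\|\Phi\|^2$ has gradient $0$ on $\Gamma$ and gradient $\Phi'^T\Phi$ elsewhere, and this gradient is continuous. Outside $\Gamma$ its derivative is bounded on bounded sets. This gives a Lipschitz estimate along any segment which avoids $\Gamma$. For a segment which meets $\Gamma$, we apply the estimate between each endpoint and the nearest point of $\Gamma$ on the segment.

(c) Let $z=(u,v)\notin\Gamma$ and $v^*=R(u^*)$. We have $P^{-1}\Phi=\Phi-\mu w=v-R_\sigma(u)+\sigma a$. Together with (11), this gives, for any smoothing,

$$\Phi'(z)(z-z^*)-\Phi(z)=P\big[\mu B(v-v^*)+D(u,\sigma)\big].\tag{12}$$

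For the smoothing (4), formula (6) shows that

$$D=\mathbb E[R(y)-R(u^*)-R'(y)(y-u^*)],\qquad y=u+\sigma Z.$$

The integrand has norm at most $2\|y-u^*\|$, and $\sigma\le\mu=O(\|z-z^*\|)$. By dominated convergence, (12) is $o(\|z-z^*\|)$ if $R$ is semismooth at $u^*$. It is $O(\|z-z^*\|^2)$ if $R$ is strongly semismooth there.

These estimates pass to limits and convex combinations of Jacobians. The null set $\Gamma$ may be ignored when computing the image of a vector under $\partial\Phi(z)$ (Ref. 20, Proposition 2.6.4). Hence the estimates hold for all $z$ near $z^*$ and all $U\in\partial\Phi(z)$.

It remains to prove directional differentiability. At the points $z^*+t(\dot u,\dot v)$, the ratio $\mu/t$ is bounded. Along a sequence $t\downarrow0$ on which it tends to some $\tau$, the quotient $\Phi/t$ tends to

$$\psi(\tau)=\dot v+\tau b(v^*)-\mathbb E\,R'\big(u^*;\dot u+\tfrac14\tau\rho(v^*)^2Z\big).$$

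Therefore $\tau=\|\psi(\tau)\|$. Since $\|\psi(\cdot)\|$ is a contraction, $\tau$ does not depend on the sequence. $\square$

We turn to monotone problems. By (3), the map $N=R\circ u\circ v^{-1}$ is nonexpansive. Its fixed point set $V=v(S)$ is therefore closed and convex. When $S\ne\emptyset$, we denote the recession cone of $V$ by $\mathcal C$. Note that $\mathcal C=\{0\}$ exactly when $S$ is bounded. In the following, $\rho$ is evaluated at $v(x)$.

**Theorem 2.2** *Let $F$ be a monotone $C^1$-function.*

*(a) For $x\notin S$ and $d\in\mathbb R^n$,*

$$\|H'(x)d\|\ge\tfrac14\rho^3\|H(x)\|\,\|d\|.\tag{13}$$

*In particular, every stationary point of $\theta$ solves (1).*

*(b) All the level sets of $\theta$ are compact if and only if $S$ is nonempty and bounded.*

*(c) If $S\ne\emptyset$, then $H$ is a $C^1$-diffeomorphism of $\mathbb R^n\setminus S$ onto $\mathbb R^n\setminus\mathcal C$, and*

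$$\operatorname{dist}(H(x),\mathcal C)\ge\tfrac12\rho\|H(x)\|.\tag{14}$$

*(d) Let $S\ne\emptyset$ and $x_k\notin S$. If $H(x_k)\to0$ and $H(x_k)/\|H(x_k)\|$ converges to a point outside $\mathcal C$, then $\{x_k\}$ converges to a solution.*

**Proof.** (a) Put $e=v'(x)d$ and $f=u'(x)d$. By (3), $\|f\|\le\|e\|$ and $\|d\|\le\|e\|$. By (10) and (11),

$$e^TP^{-1}H'(x)d=\|e\|^2-e^TAf+\mu e^TBe\ge\tfrac12\mu\rho^3\|e\|^2.$$

Since $\|P^{-1}\|\le2$, (13) follows.

We now establish two facts for the case $S\ne\emptyset$. Let $v^*\in V$ and $\tilde r=I-N$, so that $r=\tilde r\circ v$. Nonexpansiveness of $N$ is equivalent to

$$(\tilde r(y)-\tilde r(y'))^T(y-y')\ge\tfrac12\|\tilde r(y)-\tilde r(y')\|^2.\tag{15}$$

*Fact 1. A vector $e$ lies in $\mathcal C$ if and only if $\tilde r(y)^Te\le0$ for all $y$.*

If $e\in\mathcal C$, take $y'=v^*+te$ in (15) and let $t\to\infty$. For the converse, take $y=v^*+te$ and $y'=v^*$. Then (15) gives $\tilde r(v^*+te)=0$ for all $t>0$.

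*Fact 2. Suppose that $x_k\notin S$, $\|x_k\|\to\infty$, $\{H(x_k)\}$ is bounded, and $v_k/\|v_k\|\to e$, where $v_k=v(x_k)$. Then $e\in\mathcal C$ and $q_k=H(x_k)/\mu_k\to e$.*

By (3), $\|v_k\|\to\infty$. By (7) and (S1),

$$r(x_k)=\mu_k(q_k-b_k+\epsilon_k),\qquad\|\epsilon_k\|\le\rho_k^2/4.$$

Since $1-\|b_k\|\le\rho_k^2$ and $\rho_k^2\|v_k\|\le\frac12$, we get $r(x_k)^Tv_k\le\mu_k$. Also $\|r(x_k)\|\le2\mu_k$. For any $y$, (15) now gives

$$\tilde r(y)^T(v_k-y)\le r(x_k)^T(v_k-y)\le\mu_k(1+2\|y\|).$$

Dividing by $\|v_k\|$ and using Fact 1, we obtain $e\in\mathcal C$.

Next, divide the inequality $r(x_k)^T(v_k-v^*)\ge0$ by $\mu_k\|v_k\|$. Since $b_k\to e$ and $\epsilon_k\to0$, we find $\liminf q_k^Te\ge1$. Hence $q_k\to e$.

(b) If $S$ is nonempty and bounded, $\mathcal C$ contains no unit vector, so the level sets are bounded by Fact 2. Conversely, if the level sets are compact, $\theta$ has a minimizer. This is a solution by (a), and $S$ is itself a level set.

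(c) Let $x\notin S$. From (8) we have $\|H-r\|^2\le(1-\rho^2/4)\mu^2$, and so

$$2r^TH\ge\|r\|^2+\rho^2\mu^2/4\ge\rho\mu\|r\|.$$

By Fact 1, $\mathcal C$ lies in the half-space $\{e:r^Te\le0\}$. This proves (14), and shows that $H$ maps $\mathbb R^n\setminus S$ into $\mathbb R^n\setminus\mathcal C$. By (a), this map is a local diffeomorphism. By Fact 2, the preimage of every compact subset of $\mathbb R^n\setminus\mathcal C$ is compact.

To prove injectivity, let $H(x_1)=H(x_2)\ne0$, with common norm $\mu$. Put $e=v_1-v_2$ and $\alpha=\int_0^1\rho(v_2+te)^3\,dt$. Then

$$e+\mu(b_1-b_2)=R_{\sigma_1}(u_1)-R_{\sigma_2}(u_2).$$

By (3) and (9), the right-hand side has norm at most $(1+\mu\alpha/2)\|e\|$. The inner product of the left-hand side with $e$ is at least $(1+\mu\alpha)\|e\|^2$. Hence $e=0$ and $x_1=x_2$.

To prove surjectivity, we may assume $\mathcal C\ne\mathbb R^n$, so that $S\ne\mathbb R^n$. Being open and proper, $H$ maps each component of $\mathbb R^n\setminus S$ onto a component of $\mathbb R^n\setminus\mathcal C$. The latter set is a union of open half-spaces whose boundaries contain the origin, and two such half-spaces meet unless they are opposite. It is therefore connected unless $\mathcal C$ is a hyperplane.

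If $\mathcal C$ is a hyperplane, $V$ is a slab, possibly of zero width. Then $\mathbb R^n\setminus S$ has two components, and by injectivity they are mapped onto the two sides of $\mathcal C$.

(d) Let $q_k\to q\notin\mathcal C$. By Fact 2, $\{x_k\}$ is bounded, and its accumulation points lie in $S$. For $y\in V$, (S1) and (3) give

$$\|v_k-y+\mu_k(b_k-q_k)\|^2=\|R_{\sigma_k}(u_k)-y\|^2\le\|v_k-y\|^2+\sigma_k^2.$$

Hence $2(b_k-q_k)^T(v_k-y)\le\mu_k$. Every accumulation point $\bar v$ of $\{v_k\}$ thus satisfies $(b(\bar v)-q)^T(\bar v-y)\le0$ for all $y\in V$. Since $b$ is strictly monotone, at most one point of $V$ has this property. $\square$

**Remark 2.1** Consider the Newton flow $\dot x=-H'(x)^{-1}H(x)$, whose global use goes back at least to Ref. 21. For every solvable monotone problem and every $x_0\notin S$, its trajectory is $x(t)=H^{-1}(e^{-t}H(x_0))$. By (c) and (d), it exists for all $t\ge0$ and converges to a solution.

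The bound (13) degenerates as $x$ approaches $S$. The next theorem shows that the Jacobian itself does not degenerate when the solution is semistable. The reason is that, by (S3), an almost singular direction would produce a long segment of almost solutions.

**Theorem 2.3** *Let $F$ be a monotone $C^1$-function and let $x^*$ be a semistable solution.*

*(a) $S=\{x^*\}$, and $\|H'(x)^{-1}\|$ is bounded for $x\ne x^*$ near $x^*$. All the matrices in $\partial_BH(x^*)$ are nonsingular.*

*(b) If the smoothing is superlinear at $u^*=u(x^*)$, then*

$$H(x)-H'(x)(x-x^*)=o(\|x-x^*\|).\tag{16}$$

*If the smoothing is quadratic at $u^*$ and $F$ is $LC^1$, the remainder is $O(\|x-x^*\|^2)$.*

**Proof.** (a) The point $v(x^*)$ is isolated in the convex set $V$, so $S=\{x^*\}$.

Suppose that the inverses are unbounded. Then there are points $x_k\to x^*$, $x_k\ne x^*$, and vectors $d_k$ such that $e_k=v'(x_k)d_k$ has norm one and $H'(x_k)d_k\to0$. The norms $\|d_k\|$ are at most one and are bounded below by some $c_0>0$.

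Put $f_k=u'(x_k)d_k$, so that $\|f_k\|\le1$. By (11), $e_k-A_kf_k\to0$. Therefore

$$\|f_k\|^2-\|A_kf_k\|^2\to0.$$

Fix $L>0$, and let $t_k=L\sigma_k$ and $\tilde x_k=x_k+t_kd_k$. Integrating (S3) along a segment gives

$$R_{\sigma_k}(u_k+t_kf_k)-R_{\sigma_k}(u_k)=t_kA_kf_k+o(t_k)=t_ke_k+o(t_k).$$

Moreover, $u(\tilde x_k)=u_k+t_kf_k+o(t_k)$ and $v(\tilde x_k)=v_k+t_ke_k+o(t_k)$. Since $R_{\sigma_k}$ and $R$ differ by at most $\sigma_k$, it follows that

$$\|r(\tilde x_k)\|\le\|r(x_k)\|+2\sigma_k+o(\sigma_k).$$

We apply the error bound at both $x_k$ and $\tilde x_k$, and use $\|r(x_k)\|\le2\mu_k=8\sigma_k/\rho_k^2$. This gives

$$Lc_0\sigma_k\le\|\tilde x_k-x_k\|\le\gamma\big(\|r(x_k)\|+\|r(\tilde x_k)\|\big)\le\gamma\big(16\rho_k^{-2}+2+o(1)\big)\sigma_k.$$

Thus $Lc_0\le\gamma(16\rho(v(x^*))^{-2}+2)$ for every $L$, which is impossible.

The limits of $H'(x)$ as $x\to x^*$, $x\neq x^*$, are therefore nonsingular. If $H'(x^*)$ exists, it is nonsingular too, because $\|x-x^*\|\le2\gamma\|H(x)\|$ near $x^*$.

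(b) By (8) and semistability, $\mu$, $\sigma$ and $\|x-x^*\|$ are comparable near $x^*$. In particular, $\|u(x)-u^*\|\le L\sigma$ for some fixed $L$. The claim follows from (12) and from the estimate $G(x)-G(x^*)-G'(x)(x-x^*)=o(\|x-x^*\|)$, whose remainder is quadratic when $F$ is $LC^1$. $\square$

**Remark 2.2** Semistability cannot be weakened by choosing another function. Let $\tilde\Phi$ be locally Lipschitzian and vanish on $\Gamma$. Suppose that $\tilde H=\tilde\Phi\circ G$ is semismooth at a solution $x^*$, and that all the matrices in $\partial_B\tilde H(x^*)$ are nonsingular. Then $\|x-x^*\|=O(\|\tilde H(x)\|)$ near $x^*$ (Ref. 22). Furthermore,

$$\|\tilde H(x)\|=\|\tilde\Phi(u,v)-\tilde\Phi(u,R(u))\|=O(\|r(x)\|).$$

Hence $x^*$ is semistable.

## 3 Damped Newton Method

In this section $F$ is a monotone $LC^1$-function. As in Refs. 4-5, we apply finite differences only to the smooth map $G$. For $h\ne0$, let $G_h(x)$ be the matrix whose $i$-th column is the difference quotient of $G$ at $x$, with step $h$ in the $i$-th coordinate. We put $G_0=G'$.

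Fix $\beta,\lambda\in(0,1)$ and a sequence $\eta_j\ge0$ tending to zero. One iteration reads as follows.

**Step 1.** If $H(x_k)=0$, stop. Otherwise set $\mu_k=\|H(x_k)\|$, $\rho_k=\rho(v(x_k))$ and $j=0$.

**Step 2.** Set $t=\lambda^j$, $h=\eta_j\mu_k$ and $W=\Phi'(G(x_k))G_h(x_k)$.

**Step 3.** If $W$ is nonsingular and $d=-W^{-1}H(x_k)$ satisfies

$$\|H(x_k+td)-(1-t)H(x_k)\|\le\beta t\rho_k\mu_k,\tag{17}$$

set $t_k=t$ and $x_{k+1}=x_k+td$. Otherwise increase $j$ by one and return to Step 2.

The numbers $\eta_j$ may be constant over long blocks of indices, so that $W$ and $d$ are seldom recomputed. The choice $\eta_j\equiv0$ gives the exact damped Newton method. The test (17) implies the Armijo condition

$$\mu_{k+1}\le(1-(1-\beta)t_k)\mu_k.\tag{18}$$

For $x\notin S$, let $m(x)$ be the smallest singular value of $H'(x)$.

**Lemma 3.1** *For every bounded set $X$ there is $c>0$ such that, if $x_k\in X\setminus S$, the iteration ends after finitely many trials with $t_k\ge c\,m(x_k)^2$.*

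**Proof.** We drop the index $k$. All the constants below are uniform on $X$. We have $\rho\ge\underline\rho>0$, and $m\ge c_1\mu$ by (13). Since $G'$ is locally Lipschitzian, $\|W-H'(x)\|\le c_2\eta_j\mu$.

Hence there is $j_0$ such that $\|W-H'(x)\|\le\beta\underline\rho\, m/4$ for $j\ge j_0$. For these $j$, the matrix $W$ is nonsingular and

$$\|d\|\le2\mu/m\le2/c_1,\qquad\|H(x)+H'(x)d\|\le\beta\underline\rho\,\mu/2.$$

We claim that

$$\|H(x+s)-H(x)-H'(x)s\|\le c_3\|s\|^2/\mu\qquad\text{for }\|s\|\le2/c_1.$$

Let $\ell$ be a Lipschitz constant of $H$ on a ball containing all the points involved. If $\|s\|\le\mu/(2\ell)$, then $\|H\|\ge\mu/2$ on the segment from $x$ to $x+s$, and the claim follows from Theorem 2.1(b). Otherwise the left-hand side is at most $2\ell\|s\|\le4\ell^2\|s\|^2/\mu$.

For $j\ge j_0$, the left-hand side of (17) is therefore at most

$$t\beta\underline\rho\,\mu/2+4c_3t^2\mu/m^2.$$

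The test is passed as soon as we also have $t\le\beta\underline\rho\, m^2/(8c_3)$. Since $m$ is bounded on $X$, the lemma follows. $\square$

In the next two theorems we assume that the method does not stop at a solution.

**Theorem 3.1** *Let $F$ be a monotone $LC^1$-function, let $S\ne\emptyset$, and let $x_0$ be arbitrary.*

*(a) $H(x_k)\to0$ and $r(x_k)\to0$. Every accumulation point of $\{x_k\}$ solves (1).*

*(b) If $S$ is bounded, then $\{x_k\}$ is bounded, $\operatorname{dist}(x_k,S)\to0$, and $\|H(x_k)\|=O(k^{-1/2})$.*

**Proof.** (a) Suppose that the decreasing sequence $\{\mu_k\}$ has a positive limit. By (18), $\sum t_k<\infty$.

Let $\delta_k=\operatorname{dist}(H(x_k),\mathcal C)$, which is positive. Since $\mathcal C$ is a cone, (17) and (14) give

$$\delta_{k+1}\ge(1-t_k)\delta_k-\beta t_k\rho_k\mu_k\ge(1-3t_k)\delta_k.$$

Hence $\inf\delta_k>0$, and the points $H(x_k)$ lie in a compact subset of $\mathbb R^n\setminus\mathcal C$. By Theorem 2.2(c), $\{x_k\}$ is bounded. Then Lemma 3.1 and (13) give $\inf t_k>0$, a contradiction. Thus $\mu_k\to0$, and the other claims follow from (8).

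(b) The iterates lie in a compact level set, so $\operatorname{dist}(x_k,S)\to0$. By Lemma 3.1, (13) and (18), we have $\mu_{k+1}\le(1-c\mu_k^2)\mu_k$ for some $c>0$. Therefore $\mu_{k+1}^{-2}\ge\mu_k^{-2}+2c$. $\square$

**Theorem 3.2** *Let $F$ be a monotone $LC^1$-function, let $x^*$ be a semistable solution, and let $x_0$ be arbitrary. Then $x_k\to x^*$, and $\|H(x_k)\|$ tends to zero at least Q-linearly.*

*If the smoothing is superlinear (quadratic) at $u(x^*)$, then the first trial is eventually accepted, and $x_k\to x^*$ Q-superlinearly (Q-quadratically).*

*In particular, with the smoothing (4), the rate is superlinear if $R$ is directionally differentiable at $u(x^*)$, and quadratic if (5) holds there.*

**Proof.** By Theorem 2.3(a), $S=\{x^*\}$, so $x_k\to x^*$ by Theorem 3.1(b). Theorem 2.3(a) also gives $\inf m(x_k)>0$. Lemma 3.1 and (18) then yield the linear rate.

At the first trial, $\|W-H'(x_k)\|=O(\|x_k-x^*\|)$. Thus $W^{-1}$ exists and is uniformly bounded for large $k$, and

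$$x_k+d-x^*=W^{-1}\big[(W-H'(x_k))(x_k-x^*)+H'(x_k)(x_k-x^*)-H(x_k)\big].$$

By Theorem 2.3(b), this is $o(\|x_k-x^*\|)$, or $O(\|x_k-x^*\|^2)$ in the quadratic case. Since $\|x_k-x^*\|\le2\gamma\mu_k$ for large $k$, we obtain $\|H(x_k+d)\|=o(\mu_k)$. Hence (17) eventually holds with $t=1$. $\square$

**Remark 3.1** If $S$ is nonempty and bounded, (17) may be replaced by the ordinary Armijo test (18). The proofs of Theorems 3.1(b) and 3.2 are unchanged, since a step which passes (17) also passes (18).

**Remark 3.2** If full steps are given up, the whole sequence converges on every solvable monotone problem. Start the trials at $j=1$ and multiply the right-hand side of (17) by $\min(1,\mu_k)$. Where $\mu_k$ is bounded below, this amounts to using a smaller $\beta$. So the iteration is well defined, and the proof of Theorem 3.1(a) still gives $\mu_k\to0$.

By (18), $\sum t_k\mu_k<\infty$. By (14), the vectors $y_k=H(x_k)/\prod_{i<k}(1-t_i)$ satisfy

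$$\|y_{k+1}-y_k\|\le\frac{2t_k\mu_k}{1-\lambda}\operatorname{dist}(y_k,\mathcal C).$$

Hence $\operatorname{dist}(y_k,\mathcal C)$ has a finite positive limit, and $\{y_k\}$ converges to a point outside $\mathcal C$. Theorem 2.2(d) now shows that $\{x_k\}$ converges to a solution.

## 4 Application to Complementarity Problems

The smoothing (4) always exists, but it may be expensive to evaluate. For the sets used in conic programming, it can be replaced by the barrier smoothing studied in Ref. 12.

Let $T$ be the normal cone map of a closed convex set $K$ with nonempty interior, and let $\varphi$ be a $\nu$-self-concordant barrier for $K$. Thus $\varphi$ is convex and $C^3$ in the interior of $K$ and tends to infinity at the boundary. With $\|h\|_p^2=h^T\varphi''(p)h$, it satisfies (Ref. 23)

$$|\varphi'''(p)[h_1,h_2,h_3]|\le2\prod_i\|h_i\|_p,\qquad|\nabla\varphi(p)^Th|\le\sqrt\nu\,\|h\|_p,\qquad\nabla\varphi(p)^T(p'-p)\le\nu\quad(p'\in K).$$

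Put $s=\sigma/(2\sqrt\nu)$ and define

$$R_\sigma(u)=2p-u,\qquad\text{where}\quad p+s^2\nabla\varphi(p)=u.\tag{19}$$

**Lemma 4.1** *Formula (19) defines a smoothing of $R$. If $\varphi$ is definable in an o-minimal structure, this smoothing is superlinear at every point and $\Phi$ is semismooth.*

**Proof.** The point $p$ is the unique minimizer of $\frac12\|p-u\|^2+s^2\varphi(p)$, and it is a $C^2$-function of $(u,s)$.

Let $p'$ be the projection of $u'$ onto $K$. Then

$$\|R_\sigma(u)-R(u')\|^2=\|u-u'\|^2-4(p-p')^T\big(s^2\nabla\varphi(p)-(u'-p')\big)\le\|u-u'\|^2+4s^2\nu,$$

which is (S1).

Let $M=s^2\varphi''(p)$ and $J=(I+M)^{-1}$. Since $\|M^{1/2}J\|\le\frac12$ and $\|MJ\|\le1$,

$$|g^Th|\le\alpha\|M^{1/2}h\|\ \text{ for all }h\quad\Longrightarrow\quad\|Jg\|\le\alpha/2,\quad\|M^{1/2}Jg\|\le\alpha.\tag{20}$$

Along a line with velocity $(\dot u,\dot s)$, we have

$$\dot p=J(\dot u-2s\dot s\nabla\varphi),\qquad\ddot p=-J\big(s^2\varphi'''[\dot p,\dot p]+4s\dot s\varphi''\dot p+2\dot s^2\nabla\varphi\big).$$

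Thus $A=2J-I$ has norm at most one. Applying (20) to $g=s\nabla\varphi$ with $\alpha=\sqrt\nu$ gives $\|\partial_sp\|\le\sqrt\nu$, that is, $\|a\|\le1$. It also gives

$$\omega:=\|M^{1/2}\dot p\|\le\tfrac12\|\dot u\|+2\sqrt\nu\,|\dot s|.$$

The vector in parentheses in the formula for $\ddot p$ satisfies the hypothesis of (20) with $\alpha=(2\omega^2+4|\dot s|\omega+2\sqrt\nu\,\dot s^2)/s$. This proves (S2).

Now keep $s$ fixed and move from $u$ to $u'$ in unit time, where $\|u'-u\|\le L\sigma$. Then $\|\dot p\|_p=\omega/s\le L\sqrt\nu$. By self-concordance, the matrix $\tilde M$ at $u'$ satisfies

$$\kappa^{-1}M\preceq\tilde M\preceq\kappa M,\qquad\kappa=\exp(2L\sqrt\nu).$$

We have $(\tilde A-A)f=2\tilde Jg$ with $g=(M-\tilde M)Jf$, and

$$|g^Th|\le\kappa^{3/2}\|M^{1/2}Jf\|\,\|\tilde M^{1/2}h\|.$$

By (20), $\|(\tilde A-A)f\|\le\kappa^{3/2}\|M^{1/2}Jf\|$. Since $\|f\|^2-\|Af\|^2=4\|M^{1/2}Jf\|^2$, we obtain (S3).

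Finally, locally Lipschitzian definable maps are semismooth (Ref. 24). We apply this result to $\Phi$ and to $(u,\sigma)\mapsto R_{|\sigma|}(u)$. For the latter it gives $D=o(\|u-u^*\|+\sigma)$. $\square$

The lemma covers nonsymmetric cones such as the exponential and power cones, whose usual barriers are definable in the real exponential field.

**Example 4.1. Nonlinear and Semidefinite Complementarity.** For the NCP with the logarithmic barrier, the system (2) becomes

$$H_i(x)=(1+\mu\rho)(x_i+F_i(x))-\sqrt{(x_i-F_i(x))^2+\frac{\mu^2\rho^4}{16n}},\qquad\mu=\|H(x)\|,$$

where $\rho=(1+\|x+F(x)\|^2)^{-1/2}$. An evaluation of $H$ requires one value of $F$ and the solution of a scalar equation. In (11), $A$ is diagonal and $B$ is a multiple of the identity plus a matrix of rank at most one. The factor $P$ can be moved to the right-hand side of the Newton equation.

For the cone of positive semidefinite matrices of order $\nu$, we have $R_\sigma(U)=(U^2+\sigma^2I/\nu)^{1/2}$. This map is strongly semismooth in $(U,\sigma)$ (Ref. 25), as is its scalar version. Hence both smoothings are quadratic at every point. For monotone $LC^1$ problems over these cones, semistability alone therefore gives global convergence with a quadratic rate.

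**Example 4.2. Failure of Componentwise Reformulations.** Consider the monotone NCP with $n=3$ and $F_i(x)=x_1+x_2+x_3$ for all $i$. Its only solution is $x^*=0$. This solution is semistable, since $r$ is continuous and positively homogeneous.

Let $\phi$ be any NCP-function, and put $\tilde H_i(x)=\phi(x_i,F_i(x))$. For $t>0$ and $|\tau|\le t$,

$$\tilde H(t+\tau,\,t-\tau,\,-2t)=(0,\,0,\,\phi(-2t,0))\ne0.$$

Thus $\tilde H$ is constant on segments of nonsolutions arbitrarily close to $x^*$. For the FB function and the minimum function, the Jacobian at $t(1,1,-2)$ exists, is singular, and belongs to $\partial_B\tilde H(x^*)$.

Consequently, no componentwise reformulation satisfies Theorem 2.2(a). Some coupling of the components, such as that in (7), is necessary. On this problem, the method of Section 3 converges quadratically from every starting point.

**Example 4.3. A Resolvent Which Is Not Semismooth.** Let $n=1$, $F=0$, and $R(u)=\frac14u^2\sin(1/u)$ with $R(0)=0$. Since $|R'|\le\frac34$, this is the reflected resolvent of a maximal monotone operator. It is not semismooth at $0$, because

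$$R(u)-R'(u)u=\tfrac14u\cos(1/u)+O(u^2).$$

However, the solution $x^*=0$ is semistable and (5) holds. With the smoothing (4), the method still converges quadratically.

## 5 Conclusions and Perspectives

Every problem of the form (1) has a square reformulation with a smooth natural merit function. For monotone problems, this smoothness costs nothing in regularity. The Jacobian is nonsingular outside the solution set, and the system is nonsingular at a solution under a condition that every semismooth reformulation of this form requires. A damped Newton method can therefore be used without an auxiliary method.

The results have several limits. The regularity and convergence theorems require $F$ to be monotone on all of $\mathbb R^n$, so they do not cover the $P_0$-problems for which the FB function is also useful. No superlinear rate is proved for nonisolated solutions. The analysis assumes exact evaluation of $\Phi$, and its constants depend on the dimension and on the size of the iterates. We have not carried out numerical experiments.

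A comparison with the hybrid method of Ref. 4 is the natural next step. It would also be interesting to know whether, for an arbitrary convex set, a function with the same properties can be evaluated from finitely many projections.
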